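# Sign Steps for Muon: Round Complexity in High Dimension and the Price of Avoiding Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

SignMuon and the error-feedback method EF21-MuonSign have the same downlink: in each round the clients' model moves by a scalar times a $\pm1$ matrix. The known guarantee for this format loses powers of the layer width. We determine how much of that loss is necessary, for one large $n\times n$ layer, a spectrally smooth nonconvex objective and exact gradients. Muon reaches nuclear gradient norm $\varepsilon$ in $O(\tau)$ steps, where $\tau=L\Delta/\varepsilon^2$, $L$ is the smoothness constant and $\Delta$ the initial gap. For $\tau$ between a constant and $\sqrt n$, we prove that the best method of this format needs $\Theta(\tau\log n/\log\log n)$ rounds. The lower bound allows randomization, arbitrary server-side computation and any linear reuse of earlier messages. If messages are applied as they arrive, this rate cannot be attained without large ascents: keeping the loss within $\Delta$ of its initial value raises the optimal count to $\Theta(\sqrt{n\tau})$. Both costs come from the sign format, since an unrestricted one-bit code needs only $O(\tau)$ rounds.

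## 1 Introduction

A sign matrix is a convenient message. It costs one bit per parameter, and the receiver only has to scale it and add it to the model. Muon's step is instead the polar factor of a gradient estimate, a dense matrix adapted to the spectral norm (Jordan et al., 2024).

Smirnova and Kravatskiy (2026) study how the two can be combined. They show that signing before the polar factor, after it, or on both sides can produce ascent. They then obtain a convergent method, EF21-MuonSign, by applying error feedback to both channels. Its admissible step size shrinks polynomially with the layer width, in part because the scaled sign does not contract the spectral norm.

We ask how far any repair can go while the downlink remains a scaled sign matrix. We leave the server free to choose the signs and scales in any way, and obtain two answers.

First, the polynomial loss can be reduced to a factor

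$$\kappa_n:=\frac{\log n}{\log\log n},$$

and no further (Theorem 1). The factor arises in approximating a single step by signs. The main work is to show that a method cannot spread this cost over a long run.

Second, the optimal rate requires ascent when each message is applied on arrival. Under a ceiling on the loss, a polynomial factor returns, and we find its exact order over a wide range of ceilings (Theorem 2). A client that buffers its messages escapes this second cost but not the first.

| Downlink | Constraint on the loss | Rounds |
|---|---|---|
| Full precision, or an unrestricted one-bit code | never increases | $O(\tau)$ |
| Scaled signs, combined linearly by the client | none, or never increases | $\Theta(\kappa_n\tau)$ |
| Scaled signs, applied on arrival | none | $\Theta(\kappa_n\tau)$ |
| Scaled signs, applied on arrival | at most $f(0)+\Delta$ | $\Theta(\sqrt{n\tau})$ |

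*Table 1: Worst-case rounds with exact gradients, for large $n$ and $C\le\tau\le\sqrt n$.*

The results are asymptotic in $n$, and the constants are not optimized. The proofs are in the appendix.

## 2 Related Work

**Sign compression for Muon.** SignSGD is due to Bernstein et al. (2018), and SignMuon to Mishra et al. (2026) and Smirnova and Kravatskiy (2026). EF21-MuonSign is an instance of the framework of Gruntkowska et al. (2025), which builds on EF21 (Richtárik et al., 2021). These works analyse particular recursions. The lower bounds of Tao, Yu and Zhang (2026) and Tao et al. (2026) for SignSGD and Muon also concern particular recursions.

**Oracle lower bounds.** We use the method of Carmon et al. (2020), in which a chain of hidden random directions is revealed one link at a time. Hübler et al. (2026) prove stochastic lower bounds for nuclear-norm stationarity with unrestricted steps. Huang et al. (2022) and Gruntkowska et al. (2024) prove communication lower bounds in which the compressor is a worst-case member of a class. Here the algorithm chooses every sign and scale itself. To our knowledge, the round complexity of this class had not been determined. Spending several rounds on one message, as our upper bounds do, also appears in Huang et al. (2022).

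**Sums of scaled signs.** Such sums are used in network quantization (Pouransari et al., 2020). The combinatorics behind $\kappa_n$ is classical. A lemma of Goemans, reported by Radzik (1998), says that $k$ numbers have at most $O(k\log k)$ geometrically decreasing signed subset sums. Goldmann showed that this order is attained, using a Fourier construction of Håstad (1994); see Goemans et al. (2017). Lemma 3 below is Goemans' lemma, and Lemma 5 adapts the Håstad–Goldmann construction. We claim neither idea as new.

## 3 Problem Statement

We minimize a differentiable $f:\mathbb R^{n\times n}\to\mathbb R$, starting from $W_0=0$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. For a thin singular value decomposition $G=U\Sigma V^\top$, we put $\operatorname{polar}(G)=UV^\top$. Logarithms are binary unless written $\ln$.

**Assumption 1 (Initial gap).** $f(0)-\inf f\le\Delta$.

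**Assumption 2 (Spectral smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$ for all $X,Y$.

Let $\mathcal F$ be the class of such functions. A point is *$\varepsilon$-stationary* if its gradient has nuclear norm at most $\varepsilon$. Put $\tau=L\Delta/\varepsilon^2$.

**Methods.** In round $t\ge1$ a method learns $f(W_{t-1})$ and $\nabla f(W_{t-1})$. It then chooses a sign matrix $S_t\in\{\pm1\}^{n\times n}$, the next broadcast model $W_t$, and an arbitrary candidate solution $X_t$. These choices may depend measurably on the whole history, on $L,\Delta,\varepsilon$ and on a random seed.

- A **sign-step method** has $W_t=W_{t-1}+\alpha_tS_t$ for some real $\alpha_t$.
- A **sign-span method** has $W_t\in\operatorname{span}(S_1,\dots,S_t)$.

The second class contains the first. SignSGD, SignMuon, MuonSign and the whole Sign A family of Smirnova and Kravatskiy are sign-step methods. So is EF21-MuonSign, with its server model as $X_t$. Centralized EF21-SignMuon is a sign-span method. Their two methods with a dense polar downlink are not covered.

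**The benchmark.** Let $G=\nabla f(W)$, and suppose that $\|D-\operatorname{polar}(G)\|\le\frac14$. Then $\langle G,D\rangle\ge\frac34\|G\|_*$ and $\|D\|\le\frac54$. If $\|G\|_*>\varepsilon$ and $\eta=\varepsilon/(4L)$, smoothness gives

$$f(W-\eta D)\le f(W)-\tfrac34\eta\varepsilon+\tfrac{25}{32}L\eta^2\le f(W)-\frac{\varepsilon^2}{8L}.\tag{1}$$

So at most $8\tau$ such steps reach an $\varepsilon$-stationary point. The spectral unit ball has a $\frac14$-net of at most $9^{n^2}$ points. An unrestricted one-bit downlink can therefore name a suitable $D$ in four rounds, which gives the first row of Table 1.

## 4 Theory

Throughout, $c,C>0$ are absolute constants and $n\ge C$.

### 4.1 The Cost of the Sign Format

**Theorem 1 (Round complexity of sign messages).**

*(i) Let $C\le\tau\le\sqrt n$. For every sign-span method there is $f\in\mathcal F$ such that, with probability at least $1-e^{-\sqrt n}$, no $W_t$ or $X_t$ with $t\le c\kappa_n\tau$ is $\varepsilon$-stationary.*

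*(ii) For every $\tau\ge1$, some deterministic sign-step method reaches an $\varepsilon$-stationary $W_t$ within $C\kappa_n\tau$ rounds on every $f\in\mathcal F$. Its scales $\alpha_t$ form a fixed periodic sequence.*

Sending the binary digits of each Muon step would cost $O(\log n)$ rounds per step. Part (ii) saves a factor $\log\log n$ by using scales whose signed sums form a floating-point system. The clients may also accumulate a whole period before moving. By (1), the resulting sign-span method never increases the loss.

For part (i), we build a chain of $\Theta(\tau)$ hidden matrices, each with entries at $\Theta(\log n)$ different scales. A link is revealed only when the model approximates the previous link. We must then exclude three shortcuts: positioning the model in advance, recombining old messages, and making errors of small nuclear norm that alter every entry. Lemma 4 excludes all three at once.

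### 4.2 The Cost of Avoiding Ascent

A run *respects the ceiling $H$* as long as $f(W_t)\le f(0)+H$. Put $h=LH/\varepsilon^2$, so that $H\ge\Delta$ means $h\ge\tau$.

**Theorem 2 (Round complexity under a ceiling).** *Let $C\le\tau\le h\le n$.*

*(i) For every sign-step method there is $f\in\mathcal F$ such that the following holds with probability at least $1-e^{-\sqrt n}$. During the first $c\tau\sqrt{n/h}$ rounds, either the run breaks the ceiling $H$, or no $W_t$ or $X_t$ is $\varepsilon$-stationary.*

*(ii) Some deterministic sign-step method respects the ceiling and reaches an $\varepsilon$-stationary $W_t$ within $C\tau(\sqrt{n/h}+\log h)$ rounds on every $f\in\mathcal F$.*

*In particular, the complexity is $\Theta(\tau\sqrt{n/h})$ whenever $h\le n/\log^2n$.*

The mechanism is that a sign step moves every entry by the same amount. A step that moves a few entries quickly also displaces all the others, and the objective can charge for this. Taking $H=\Delta$ gives the last row of Table 1.

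**Corollary 1 (Optimal sign-step methods ascend).** *Fix $A\ge1$, let $n$ be large in terms of $A$, and let $C\le\tau\le\sqrt n$. Suppose that on every $f\in\mathcal F$ a sign-step method finds an $\varepsilon$-stationary point within $A\kappa_n\tau$ rounds with probability at least $\frac12$. Then on some $f\in\mathcal F$, with probability at least $\frac13$, some round has*

$$f(W_t)-f(0)>\frac{c^2\,n}{A^2\kappa_n^2\,\tau}\,\Delta\ \ge\ n^{1/2-o(1)}\Delta .$$

This is Theorem 2(i) with $h=c^2n/(A\kappa_n)^2$.

### 4.3 Federated Learning

Theorem 1(i) covers every federated protocol that has a scaled-sign downlink and evaluates gradients at the broadcast model: give all clients the same objective. The upper bound survives a one-bit uplink.

**Corollary 2 (One bit in each direction).** *Let $\tau\ge1$ and $f=\frac1N\sum_jf_j\in\mathcal F$. Suppose that each $f_j$ satisfies Assumption 2 and that $\|\nabla f_j(0)\|_*\le\Gamma$ for a known $\Gamma$. Then an $\varepsilon$-stationary point can be found in $O(\kappa_n\tau+\log(2+\Gamma/\varepsilon))$ rounds. The downlink is a sign step, and each uplink message has one bit per entry and at most one real scalar.*

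The uplink code in this corollary is a net search and is not computationally efficient. The downlink signs in both theorems can be found by rejection sampling, in expected polynomially many real operations.

**Remark (Rectangular layers).** The lower bounds hold with $n$ equal to the smaller side, by placing the instance in a corner. The upper bounds hold with $n$ equal to the larger side, by padding with zeros. They match, in the stated ranges, for bounded aspect ratio.

## 5 Conclusion

For large layers, exact gradients and $C\le\tau\le\sqrt n$, a scaled-sign downlink costs a factor of order $\log n/\log\log n$ over Muon's guarantee. No choice of momentum, error feedback or step size removes it. Applying each sign on arrival while keeping the loss below $f(0)+\Delta$ costs a factor of order $\sqrt{n/\tau}$. One client-side buffer removes the difference between the two.

Our lower bounds do not cover nonlinear decoding, a basis that changes between rounds, or row-wise scales. We also leave open the joint dependence on gradient noise, and the exact complexity of sign-step methods whose loss never increases.

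## A Appendix

### A.1 Preliminaries

We use three standard facts.

**Fact 1.** *If an $s\times s$ matrix $E$ has independent centred entries, each confined to an interval of length $2$, then $\Pr(\|E\|>8\sqrt s)\le e^{-3s}$.*

Indeed, $\|E\|\le2\max x^\top Ey$ over a $\frac14$-net of the sphere with at most $9^s$ points. Hoeffding's inequality then bounds the probability by $9^{2s}e^{-8s}$.

**Fact 2.** *Let an $n\times n$ matrix $E$ have independent centred entries. If every row and column has squared Euclidean norm at most $v$ almost surely, then $\mathbb E\|E\|\le2\sqrt{2v\ln(2n)}$.*

This is symmetrization followed by the Rademacher series bound (Tropp, 2015, Theorem 4.1.1).

**Fact 3.** *There is an absolute $\delta\in(0,\frac18]$ such that, for every $s$, the nuclear ball of radius $2\delta s^{3/2}$ in $\mathbb R^{s\times s}$ has a Frobenius $(s/16)$-net of at most $e^{s^2/64}$ points.*

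By Sudakov's minoration, a compact set of Gaussian width $w$ has an $r$-net of log-cardinality $O(w^2/r^2)$ (Vershynin, 2018, Section 7.4). A standard Gaussian $s\times s$ matrix has expected spectral norm at most $2\sqrt s$, so here $w\le4\delta s^2$. The log-cardinality is therefore $O(\delta^2s^2)$. We fix this $\delta$ from now on.

### A.2 The Gated Chain

Both lower bounds use the same objective. It depends only on an $m\times m$ corner of its argument, with $m\le n$, and all norms in this subsection are taken on that corner. Put

$$\langle A,B\rangle_0=\tfrac1m\operatorname{tr}(A^\top B),\qquad |A|^2=\langle A,A\rangle_0,\qquad \nu(A)=\tfrac1m\|A\|_* .$$

Then $\nu(A)\le|A|\le\|A\|$ and $|\langle A,B\rangle_0|\le\nu(A)\|B\|$. The gradient for this inner product is $\nabla_0=m\nabla$, so $\|\nabla F\|_*=\nu(\nabla_0F)$.

A *tiling* is a union of square tiles whose row sets partition $[m]$ and whose column sets partition $[m]$. Zeroing the entries outside a tiling does not increase the nuclear norm, because it is an average of multiplications by diagonal sign matrices. The nuclear norm of the result is the sum of the nuclear norms of its tiles.

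Fix disjoint tilings $\Omega_1,\dots,\Omega_T$, and let $X^{(j)}$ denote $X$ with the entries outside $\Omega_j$ set to zero. Fix matrices $U_j$ supported on $\Omega_j$ with $|U_j|=1$ and $\|U_j\|\le8$. Define the closed sets

$$\mathcal N_j=\{X:\nu(X^{(j)}-U_j)\le\delta\}.$$

Let $\varphi(x)=x^2/2$ on $[0,1]$ and $\varphi(x)=x-\frac12$ for $x>1$. Put $\Phi(A)=\frac1m\sum_i\varphi(\sigma_i(A))$, where the $\sigma_i$ are the singular values. This is the Moreau envelope of $\nu$. Its gradient $\nabla_0\Phi$ clips the singular values at $1$, and so is the Euclidean projection onto the spectral unit ball. In particular, $\nabla_0\Phi$ is $1$-Lipschitz and bounded by $1$ in $|\cdot|$. Jensen's inequality and $\varphi(x)\le x$ give

$$\varphi(\nu(A))\le\Phi(A)\le\nu(A).\tag{2}$$

Fix two smooth scalar functions:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\delta^2/4]$, and equals $0$ on $[\delta^2/2,\infty)$.
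- $\beta$ satisfies $0\le\beta\le6$ and $0\le\beta'\le1$, with $\beta'=1$ on $[-2,2]$ and $\beta'=0$ outside $[-3,3]$.

The *gates* are $\chi_0\equiv1$ and $\chi_j(X)=\chi(\Phi(X^{(j)}-U_j))$. By (2), $\chi_j$ vanishes outside $\mathcal N_j$. Define

$$F_j(X)=\tfrac12|X|^2-\sum_{i=1}^{j}\chi_{i-1}(X)\,\beta(\langle U_i,X\rangle_0),\qquad F=F_T .$$

**Lemma 1 (Properties of the chain).** *There is an absolute $\ell\ge1$ such that:*

*(a) $F$ satisfies Assumption 2 with constant $\ell$. Also $F(0)\le0$ and $F(X)\ge\frac12|X|^2-6T$.*

*(b) $F_j$ depends only on $U_1,\dots,U_j$. If $X\notin\mathcal N_i$ for all $i\ge j$, then $F=F_j$ near $X$.*

*(c) If $X\notin\mathcal N_T$, then $\|\nabla F(X)\|_*>\delta^2/4$.*

**Proof.** (a) Summand $i$ depends only on the entries in $\Omega_{i-1}\cup\Omega_i$. Its two factors are bounded and have bounded Lipschitz gradients in $|\cdot|$. Its own gradient is therefore Lipschitz with an absolute constant. The summands of even index use disjoint sets of entries, as do those of odd index. Hence $\nabla_0F$ is $\ell$-Lipschitz in $|\cdot|$, and $\nu\le|\cdot|\le\|\cdot\|$ gives Assumption 2. The bounds on the values follow from $0\le\beta\le6$.

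(b) Every term of $F-F_j$ contains a gate $\chi_i$ with $i\ge j$, and these gates vanish near $X$.

(c) Since $\chi_T(X)=0$, there is a first index $j$ with $\chi_j(X)<1$. Put $Z=X^{(j)}-U_j$ and $a=\langle U_j,X\rangle_0$. Then $\chi_{j-1}(X)=1$ and $\Phi(Z)>\delta^2/4$. Clipping acts tile by tile, so the restriction of $\nabla_0F(X)$ to $\Omega_j$ is

$$g=X^{(j)}-\beta'(a)U_j+\theta\,\nabla_0\Phi(Z).$$

Here $\theta=-\chi'(\Phi(Z))\,\beta(\langle U_{j+1},X\rangle_0)\ge0$ if $j<T$, and $\theta=0$ if $j=T$. It suffices to bound $\nu(g)$ from below.

If $|a|\le2$, then $g=Z+\theta\nabla_0\Phi(Z)$. Its singular values are at least those of $Z$, so $\nu(g)\ge\nu(Z)\ge\Phi(Z)>\delta^2/4$.

If $|a|>2$, then $8\nu(Z)\ge|\langle U_j,Z\rangle_0|=|a-1|>1$. Thus $\nu(Z)>\delta$, which forces $\theta=0$. It follows that $8\nu(g)\ge|\langle U_j,g\rangle_0|=|a-\beta'(a)|>1$. ∎

**Rescaling.** Put

$$c_0=\frac{\delta^4}{16\ell}\le\frac1{256},\qquad T=\Big\lfloor\frac{c_0\tau}6\Big\rfloor,\qquad \lambda=\frac{4\ell\varepsilon}{\delta^2L},\qquad f(X)=\frac{\varepsilon^2}{c_0L}F(X/\lambda).$$

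By Lemma 1, $f\in\mathcal F$, and $\|\nabla f(X)\|_*>\varepsilon$ whenever $X/\lambda\notin\mathcal N_T$. A ceiling $H$ for $f$ is a ceiling $c_0h$ for $F$. Both classes of methods are invariant under rescaling, so we work with $F$. The hypothesis $\tau\ge C$ ensures $T\ge2$.

We will draw the $U_j$ independently and bound a failure probability for each fixed seed. Averaging over the seed then gives one choice of $U_1,\dots,U_T$ with the same bound.

**The staged run.** Fix the seed and an integer $k\ge1$. In the *staged run*, the query at $\tilde W_t$ is answered by $F_j$ whenever $(j-1)k\le t<jk$. Tildes denote the matrices of this run. On any history for which the method is undefined, let it keep its model unchanged.

**Lemma 2 (Staging).**

*(a) For $t\le(j-1)k$, the matrices $\tilde S_t,\tilde W_t,\tilde X_t$ are functions of $U_1,\dots,U_{j-1}$.*

*(b) Let $t\le Tk$. Suppose that $\tilde W_u\notin\mathcal N_j$ whenever $u<t$ and $u<jk$. Then the staged run and the true run on $F$ agree through round $t$.*

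**Proof.** The matrices in (a) use only answers from $F_1,\dots,F_{j-1}$. For (b), let $u<t$ with $(j-1)k\le u<jk$. The point $\tilde W_u$ avoids every $\mathcal N_i$ with $i\ge j$. By Lemma 1(b), its staged answer is the true one. Induction on $u$ completes the proof. ∎

### A.3 Proof of Theorem 1(i) (Lower Bound for Sign Messages)

**Proof idea.** A combination $D$ of $k$ sign matrices has few distinct entries. If an offset plus $D$ approximates a random sign tile, then two entries of $D$ differ by about the scale of that tile. A link has $\Theta(\log n)$ scales, and Goemans' lemma limits how many of them $D$ can supply.

**Part 1: counting scales.**

**Lemma 3 (Goemans).** *Let $\alpha\in\mathbb R^k$ and $y_1,\dots,y_q\in\{-1,0,1\}^k$. Suppose that the numbers $|\langle y_i,\alpha\rangle|$ are positive and that each is at most half the preceding one. Then $q\le k\log(2q+1)$.*

**Proof.** Each number exceeds the sum of all later ones. So the $2^q$ subset sums of the $y_i$ have distinct inner products with $\alpha$. They are therefore distinct points of $\{-q,\dots,q\}^k$. ∎

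**Part 2: one tile.**

**Lemma 4 (A tile forces its scale).** *Let $s$ be even, and let $V\subset\mathbb R^{s\times s}$ be a subspace of dimension $v$. Assume $80\cdot2^k\le s^2$ and $256\,v\ln s\le s^2$. A uniformly random $s\times s$ sign matrix $\Xi$ has the following property with probability at least $1-e^{-s^2/32}$.*

*Whenever $Z\in V$, the matrix $D$ has at most $2^k$ distinct entries, and*

$$\|Z+D-\Xi\|_*\le2\delta s^{3/2},$$

*some two entries of $D$ differ by an amount in $[1,3]$.*

**Proof.** *The event.* Let $\mathcal E$ be the net of Fact 3. For $A=Z-E$ with $Z\in V$ and $E\in\mathcal E$, sort the $s^2$ positions by the value of $A$, breaking ties in a fixed order. Pair the first position with the second, the third with the fourth, and so on.

For fixed $E$, the pairing is determined by the signs of $R=\binom{s^2}2$ affine functions on $V$. Such functions have at most $\sum_{i\le v}2^i\binom Ri\le(2R+1)^v$ sign patterns, zeros included; this is the usual face count for a hyperplane arrangement. Since $(2R+1)^v\le s^{4v}\le e^{s^2/64}$, at most $e^{s^2/32}$ pairings occur in all. This family of pairings does not depend on $\Xi$.

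Call a pair *opposite* if $\Xi$ has different signs on it. For a fixed pairing, the number of opposite pairs is binomial with parameters $s^2/2$ and $\frac12$. By Hoeffding's inequality, it is below $s^2/8$ with probability at most $e^{-s^2/16}$. So, with probability at least $1-e^{-s^2/32}$, every pairing in the family has at least $s^2/8$ opposite pairs. Assume this event.

*Accurate pairs.* Given $Z$ and $D$ as in the statement, choose $E\in\mathcal E$ such that $A=Z-E$ satisfies $\|A+D-\Xi\|_F\le s/16$. Call a position $e$ *accurate* if $|A_e+D_e-\Xi_e|\le\frac14$. Fewer than $s^2/16$ positions are inaccurate. In the pairing of $A$, therefore, more than $s^2/16\ge5\cdot2^k$ opposite pairs have both positions accurate.

*A narrow pair.* Call a pair *wide* if its two values of $A$ differ by more than $\frac12$. Because the positions are sorted, the first members of distinct wide pairs have values of $A$ more than $\frac12$ apart.

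An accurate position satisfies $|A_e+D_e|\le\frac54$. For each value of $D_e$, this confines $A_e$ to an interval of length $\frac52$, which holds at most five such first members. Hence at most $5\cdot2^k$ of the accurate pairs are wide.

Some accurate opposite pair $(e,e')$ therefore has $|A_e-A_{e'}|\le\frac12$. As $|\Xi_e-\Xi_{e'}|=2$, the triangle inequality gives $1\le|D_e-D_{e'}|\le3$. ∎

**Part 3: the instance.** Put

$$J=\Big\lfloor\frac{\log n}{72}\Big\rfloor,\qquad k=\Big\lfloor\frac{J}{4\log J}\Big\rfloor=\Theta(\kappa_n),\qquad s_i=64^{4J+i}\quad(1\le i\le J).$$

Then $2^{-24}n^{1/3}\le s_i\le n^{5/12}$.

Take a block-diagonal pattern of order $M=Js_J$ that has $s_J/s_i$ tiles of side $s_i$ for each $i$. Let $m=TM$. Since $T\le\sqrt n$, we have $m\le n$ for large $n$.

Divide the corner into $T\times T$ blocks of order $M$. Let $\Omega_j$ consist of a copy of the pattern in each block $(p,\,p+j\bmod T)$. These are disjoint tilings. In each of them, the tiles of side $s_i$ cover exactly $m/J$ rows.

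On each tile of $\Omega_j$, of side $s$, let $U_j$ equal $\Xi/\sqrt s$. Here $\Xi$ is an independent uniform sign matrix conditioned on $\|\Xi\|\le8\sqrt s$. Then $|U_j|=1$ and $\|U_j\|\le8$. By Fact 1, the conditioning at most doubles any probability.

**Part 4: each link takes $k$ rounds.** Let $V_j$ be the span of all $\tilde S_t$ and $\tilde X_t$ with $t\le(j-1)k$. By Lemma 2(a), it is independent of $U_j$. Its dimension is at most $2Tk\le\sqrt n\log n$, and $2^k\le n^{1/72}$.

For large $n$, Lemma 4 thus applies to each tile of $\Omega_j$, with $V$ the restriction of $V_j$ to that tile. Its conclusion holds for all $j$ and all tiles, except with probability at most

$$2Tn\,e^{-s_1^2/32}\le e^{-\sqrt n}.$$

On this event we claim that

$$Z+D\notin\mathcal N_j\quad\text{for all }Z\in V_j\text{ and all linear combinations }D\text{ of }k\text{ sign matrices}.\tag{3}$$

Suppose instead that $Z+D\in\mathcal N_j$, and let $\alpha\in\mathbb R^k$ be the coefficients of $D$. The nuclear norms of $Z+D-U_j$ on the tiles sum to at most $\delta m$. If every tile of side $s_i$ has error above $2\delta s_i$, those tiles contribute more than $2\delta m/J$. So for at least $q=\lceil J/2\rceil$ indices $i$, some tile of side $s_i$ has error at most $2\delta s_i$.

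Multiply such a tile by $\sqrt{s_i}$ and apply Lemma 4, noting that $D$ has at most $2^k$ distinct entries. We obtain two entries of $D$ whose difference has modulus in $[s_i^{-1/2},3s_i^{-1/2}]$.

Every such difference equals $\langle y,2\alpha\rangle$ for some $y\in\{-1,0,1\}^k$. Since $s_{i+1}=64s_i$, these moduli decrease by a factor of at least $8/3$ as $i$ increases. Lemma 3 now gives

$$J/2\le q\le k\log(J+2)<J/2,$$

a contradiction. This proves (3).

For a sign-span method, every $\tilde W_t$ with $t\le jk$ has the form $Z+D$ in (3). By Lemma 2(b), the staged run is the true run through round $Tk$. For $t\le(T-1)k$, both $W_t$ and $X_t$ lie in $V_T$, and hence outside $\mathcal N_T$. Lemma 1(c) and $(T-1)k=\Omega(\kappa_n\tau)$ finish the proof. ∎

### A.4 Proof of Theorem 2(i) (Lower Bound under a Ceiling)

Take $m=n$ and $k=\lfloor\sqrt{n/h}\rfloor\ge1$. Let $\Omega_j$ be the cyclic diagonal $\{(p,\,p+j\bmod n)\}$, viewed as $n$ tiles of side one. These tilings are disjoint because $T\le n$.

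Fill $U_j$ with independent uniform signs on $\Omega_j$, so that $|U_j|=\|U_j\|=1$. Now $\nu(X^{(j)}-U_j)$ is the average of $|X_e-(U_j)_e|$ over $e\in\Omega_j$.

Say that $X$ *misses* $U_j$ if $X_e(U_j)_e\le0$ at $n/4$ or more positions of $\Omega_j$. In that case, every matrix within $\frac14$ of $X$ in each entry lies outside $\mathcal N_j$, since $\frac14\cdot\frac34>\delta$.

By Hoeffding's inequality, a matrix independent of $U_j$ misses it with probability at least $1-e^{-n/8}$. By Lemma 2(a), the following event therefore fails with probability at most $2T(Tk+1)e^{-n/8}\le e^{-\sqrt n}$:

$$\tilde W_t\text{ and }\tilde X_t\text{ miss }U_j\text{ for all }j\le T\text{ and all }t\le(j-1)k.\tag{4}$$

Assume (4), and suppose that the true run respects the ceiling through round $(T-1)k$. Lemma 1(a) gives

$$\tfrac12|W_t|^2\le c_0h+6T\le2c_0h,$$

so $|W_t|\le\sqrt h/8$. Every sign matrix has $|S|=\sqrt n$. Hence $|\alpha_t|\le\frac14\sqrt{h/n}$, and no entry moves by more than $\frac14$ in $k$ rounds.

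Suppose that the two runs agree through round $t<(T-1)k$. Let $u\le t$ and $u<jk$. Then $\tilde W_u$ is within $\frac14$, entrywise, of $\tilde W_{\min(u,(j-1)k)}$, and the latter matrix misses $U_j$. So $\tilde W_u\notin\mathcal N_j$, and Lemma 2(b) extends the agreement to round $t+1$.

By induction, the runs agree through round $(T-1)k=\Omega(\tau\sqrt{n/h})$. By (4) with $j=T$, all models and candidates up to that round avoid $\mathcal N_T$. Lemma 1(c) finishes the proof. ∎

### A.5 Proof of Theorem 1(ii) (A Periodic Schedule)

**Lemma 5 (A floating-point system, after Håstad and Goldmann).** *For large $n$ there are $k=O(\kappa_n)$ numbers $\alpha_1,\dots,\alpha_k$, and a number $\xi=O(1/\kappa_n)$, with the following property. Every $y\in[-2,2]$ is within $1/n+\xi|y|$ of the set $\mathcal A=\{\sum_i\pm\alpha_i\}$.*

**Proof.** Let $b$ be the least positive integer such that $B=2^b$ and $q=B^2/2$ satisfy $B^{3q}\ge4n$. Then $b4^b=\Theta(\log n)$, so $B^2=\Theta(\kappa_n)$.

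At least half the subsets of $[2b]$ have size at least $b$. Choose $q$ distinct ones, $I_0,\dots,I_{q-1}$, in order of nondecreasing size. For $x\in\{\pm1\}^{2b}$, write $x^I=\prod_{p\in I}x_p$ and set

$$w_x=B^{-1}\sum_{l<q}B^{3l}x^{I_l}.$$

*One digit.* Fix $i<q$ and a digit $0\le d<B$. Choose $b$ coordinates in $I_i$, and $d$ of their $B$ sign patterns. Let $a(x)=x^{I_i}$ if $x$ shows one of these patterns, and $a(x)=0$ otherwise. The function $a$ has $dB$ nonzero values and depends only on the coordinates in $I_i$.

The sum $\sum_xa(x)x^{I_l}$ equals $dB$ for $l=i$. It has modulus at most $dB$ for $l<i$. It vanishes for $l>i$, since then $I_l\not\subseteq I_i$. Therefore

$$\sum_xa(x)w_x=dB^{3i}(1+\theta),\qquad|\theta|\le\frac1{B^3-1}.\tag{5}$$

*Three digits.* Use three groups of generators: $(w_x)$, $(Bw_x)$ and $(B^2w_x)$. Given $y\in[0,B^{3q})$, keep the three leading base-$B$ digits of $\lfloor y\rfloor$, or all of them if there are fewer. This changes $y$ by at most $1+y/B^2$.

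The retained positions are distinct modulo $3$, so (5) represents each retained digit with a different group. The total error is at most $1+2y/B^2$, and all coefficients lie in $\{-1,0,1\}$.

Now multiply the generators by $4B^{-3q}\le1/n$. Replace each one by two copies of its half, whose signed sums realize the coefficients $-1,0,1$. Negative $y$ follows by symmetry. This gives $k=6B^2$ and $\xi=2/B^2$. ∎

Let $Q=\operatorname{polar}(\nabla f(W))$. For an entry $y$ of $Q$, put $\omega=2(1/n+\xi|y|)$. For large $n$ we have $\xi\le\frac14$ and $\omega\le1$, so each of $y\pm\omega$ is within $\omega$ of $\mathcal A$. Hence $\mathcal A$ meets both $[y-2\omega,y]$ and $[y,y+2\omega]$.

Round $y$ at random to two such points, without bias and independently across entries. The result is a matrix $D=\sum_{i\le k}\alpha_iS_i$ with sign matrices $S_i$.

Each entry of $D-Q$ has modulus at most $4(1/n+\xi|y|)$. The rows and columns of $Q$ have Euclidean norm at most $1$, so those of $D-Q$ have squared norm at most $32(1/n+\xi^2)$. Fact 2 gives

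$$\mathbb E\|D-Q\|=O(\sqrt{\log n}/\kappa_n)=o(1).$$

Thus $\|D-Q\|\le\frac14$ with probability at least $\frac12$. Fix such an outcome, and broadcast the $k$ steps $-\eta\alpha_iS_i$ with $\eta=\varepsilon/(4L)$. By (1), at most $8\tau$ such cycles are needed. ∎

### A.6 Proof of Theorem 2(ii) (Staying below the Ceiling)

We use classical dithered rounding along a segment.

**Lemma 6 (A sign path near a segment).** *Let $Y$ have entries of modulus at most $\gamma$, and let $1\le K\le e^{3n}/2$. There are sign matrices $S_1,\dots,S_K$ such that, for every $l\le K$, the matrix*

$$E_l=\frac\gamma K\sum_{i\le l}S_i-\frac lKY$$

*has entries of modulus at most $2\gamma/K$ and satisfies $\|E_l\|\le8\gamma\sqrt n/K$.*

**Proof.** For each entry, put $p=(1+Y_e/\gamma)/2\in[0,1]$ and draw an independent uniform $\theta\in[0,1)$. The sequence $z_l=2\lfloor lp+\theta\rfloor-l$ starts at zero and has increments $\pm1$. Use these increments as the entries of the $S_l$. Then

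$$\frac K\gamma(E_l)_e=2\big(\lfloor lp+\theta\rfloor-lp\big).$$

This variable is centred, has modulus below $2$, and lies in an interval of length $2$. Fact 1 and a union bound over $l$ give success probability at least $\frac12$. ∎

Let $Q=\operatorname{polar}(\nabla f(W))$. First apply Lemma 6 to $Q$, with $\gamma=1$ and $K_0=\lceil16\sqrt{n/h}\rceil$. The partial sums have norm at most $1+\sqrt h/2$. The residual $Y_1$, which is $Q$ minus the sum so far, has entries bounded by $\gamma_1=2/K_0$ and norm at most $4\sqrt n\gamma_1\le\sqrt h/2$.

In stage $i\ge1$, apply Lemma 6 to $Y_i$, with $\gamma=\gamma_i$ and $K=4$. The new residual $Y_{i+1}$ has entries bounded by $\gamma_{i+1}=\gamma_i/2$ and norm at most $4\sqrt n\gamma_{i+1}$. Hence $\|Y_i\|\le2^{-i}\sqrt h$ for all $i$.

During stage $i$, the total of all steps so far is $Q-(1-l/4)Y_i+E_l$. Its norm is at most $1+\frac34\sqrt h\le2\sqrt h$. After $O(\log h)$ stages, the total $D$ satisfies $\|D-Q\|\le\frac14$.

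Broadcast these steps multiplied by $-\eta$, with $\eta=\varepsilon/(4L)$. A cycle takes $O(\sqrt{n/h}+\log h)$ rounds. By (1), at most $8\tau$ cycles are needed, and each starts at a point $W$ with $f(W)\le f(0)$.

It remains to check the ceiling. Smoothness gives $\|\nabla f(W)\|_*^2\le2L(f(W)-\inf f)\le2LH$. Every model in the cycle is within spectral distance $2\eta\sqrt h=\frac12\sqrt{H/L}$ of $W$. Its loss is therefore at most

$$f(0)+\sqrt{2LH}\cdot\tfrac12\sqrt{H/L}+\tfrac18H<f(0)+H.\qquad∎$$

### A.7 Proof of Corollary 2 (One Bit in Each Direction)

Client $j$ and the server share an estimator $g_j$, initially zero, which they update as in EF21. The client sends the nuclear norm of $\nabla f_j(W)-g_j$, together with the point of a $\frac14$-net of the nuclear unit sphere nearest to the normalized residual. Both sides add the product to $g_j$.

The net can be taken to have at most $9^{n^2}$ points. An update therefore takes four rounds, and it divides the nuclear error by at least four.

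After $O(\log(2+\Gamma/\varepsilon))$ updates at $W=0$, every error is at most $\varepsilon/8$. Let $g$ be the average estimator. If $\|g\|_*\le7\varepsilon/8$, then $W$ is $\varepsilon$-stationary and we stop.

Otherwise, run one cycle of Appendix A.5 with $Q=\operatorname{polar}(g)$. Then

$$\langle\nabla f(W),D\rangle\ge\tfrac34\cdot\tfrac78\varepsilon-\tfrac54\cdot\tfrac18\varepsilon=\tfrac12\varepsilon,$$

so the loss falls by at least $\frac12\eta\varepsilon-\frac{25}{32}L\eta^2\ge\varepsilon^2/(14L)$.

The move raises each estimator error to at most $\varepsilon/8+\frac54L\eta=7\varepsilon/16$. One uplink update restores the bound $\varepsilon/8$. There are at most $14\tau$ cycles, each of $O(\kappa_n)$ rounds. ∎
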